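# The price of improving fitted inverse probability weights by using surrogate data

Claude

*Autonomous unpublished manuscript*

**Summary.** The paper considers estimation with missing outcomes when the analyst has a surrogate and fitted response probabilities, but not all the covariates that were used in the fit. These are the inputs of the empirical likelihood estimator of Chen, Leung and Qin. We assume a correctly specified logistic response model, fitted by maximum likelihood, whose linear predictor has a smooth conditional density. Estimators of a scalar parameter are compared by local asymptotic mean-squared error, under moment and smoothness conditions. We show that no estimator can improve on inverse probability weighting without doing harm for some distribution of the withheld covariates. If the harm may not exceed $\varepsilon$, the largest gain in the neutral case, where the withheld covariates matter only through the response probability, is $\varepsilon^{\chi+o(1)}$ as $\varepsilon\to0$. Here $\chi=\min\{1-\rho^2,(2/\pi)\arccos\rho\}$, and $\rho\in(0,1)$ is a weighted correlation that measures the quality of the surrogate. Asymptotically linear estimators gain only $O(\varepsilon)$. With a correct working function, the exponent is attained by soft thresholding when $\rho^2\geqslant\frac12$ and by an oscillating correction otherwise.

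*Keywords*: Admissibility; Estimated propensity score; Limit experiment; Missing values; Surrogate outcome

## 1. Introduction

Adjustment for missing data is often made in two stages. A response model is fitted first, and the resulting weights are then refined by using auxiliary variables (Kott and Liao, 2015). The stages may be carried out by different people, and the covariates of the first stage may be confidential. In this paper, we study what the second stage can guarantee when it receives only the fitted probabilities from the first.

Let $Y$ be the outcome, $X$ the covariates of interest and $S$ a surrogate, and write $V=(S^{\mathrm T},X^{\mathrm T})^{\mathrm T}$. Let $\delta=1$ if $Y$ is observed and $\delta=0$ otherwise. The parameter $\beta$ is defined by $E[U(Y,X,\beta)]=0$, with no further model for the outcome, and the target $\tau$ is one of its components. The outcome is missing at random, and $\delta$ follows a logistic regression on $V$ and some further covariates. This regression is fitted by maximum likelihood to $N$ independent units, giving probabilities $\hat w_i$. The further covariates are then withheld, and the analyst receives the *file*

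$$(\delta_i,\ \delta_iY_i,\ V_i,\ \hat w_i),\qquad i=1,\ldots,N. \tag{1}$$

The inversely weighted estimator $\hat\beta_{\mathrm W}$, with component $\hat\tau_{\mathrm W}$, solves

$$\sum_{i=1}^N \delta_i\,U(Y_i,X_i,\beta)/\hat w_i=0. \tag{2}$$

Chen *et al.* (2008) reweighted equation (2) by a two-sample empirical likelihood that balances a working function of the surrogate. In their election analysis, age, income and the other predictors of turn-out enter only through $\hat w_i$, so their estimator is a function of file (1). They proved that, whatever the working function, its asymptotic variance is at most that of weighting by the *true* probabilities. However, weighting by fitted probabilities already has this property (Robins *et al.*, 1994; Henmi and Eguchi, 2004). The natural strengthening, which the discussion in their Section 3 suggests, is a guaranteed gain over estimator (2) itself.

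Such guarantees were obtained by Tan (2006, 2010), Cao *et al.* (2009) and Rotnitzky *et al.* (2012). Their methods use the score of the response model, and hence all its covariates. Ji *et al.* (2025) gave a safe and efficient method for a constant response probability, a setting in which Mani *et al.* (2025) quantified the finite sample cost of adjustment. Blocker and Meng (2013) formulated a general theory of inference after preprocessing, and Lee *et al.* (2026) studied which policy values a data release identifies. None of these results determines whether a safe gain is possible from file (1). Nor does the usual efficiency theory, because the records in the file are dependent.

We derive the limit experiment of the file for a family of withheld covariates. Under the conditions in Appendix A, it shows that the strengthening is impossible for every estimator. We then find the exact exponent that relates the attainable gain to a small tolerated harm. The best estimators are non-linear even asymptotically, and the form of the exponent changes at $\rho^2=\frac12$.

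Several ideas are borrowed. Optimizing at one model under a bound on the risk elsewhere goes back to Hodges and Lehmann (1952). Threshold rules for that purpose were studied by Efron and Morris (1971), Bickel (1984) and Armstrong *et al.* (2023), where the danger is an unknown bias; here it is a covariance that cannot be estimated. Our change of variables is of the kind used for the density of an estimator by Skovgaard (1990). Hadamard's three-lines theorem was used for statistical bounds by Polyanskiy *et al.* (2017).

Section 2 defines gain and harm and introduces the estimators. Section 3 states the main results, Section 4 gives numerical values and Section 5 concludes. The conditions and proofs are in Appendix A.

## 2. Method proposed

Let $T$ be the true linear predictor, $w=1/\{1+\exp(-T)\}$, and $P$ the law of $(Y,V,T)$. Fitted probabilities are unchanged by an invertible linear transformation of the regressors. As $T$ involves the withheld covariates, we may write the regressors as $(H,Z)$, where $H=(1,V^{\mathrm T},T)^{\mathrm T}$ and $Z$ has true coefficient 0. The analyst sees neither $T$ nor $Z$.

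A *completion* of $P$ is a conditional law for a finite dimensional $Z$ given $(Y,V,T)$, such that $Z$ has finite moments of all orders and the components of $(H,Z)$ are linearly independent. In every completion, $\Pr(\delta=1|Y,V,T,Z)=w$, so the response model is always correct. The *neutral* completion $Z_0$ is a centred normal variable that is independent of $(Y,V,T)$.

Define $\langle g_1,g_2\rangle=E[w(1-w)g_1g_2]$, with norm $\|\cdot\|$. Let $\Pi$ and $\Pi_Z$ be the orthogonal projections on the spans of $H$ and $(H,Z)$. Let $u$ be the component of $-E^{-1}[\partial U/\partial\beta]\,U$, at the true value $\beta_0$, that corresponds to $\tau$, and let $\psi^*=E[u|V,T]$. Put

$$a_1=(I-\Pi)\frac{\psi^*}{w},\qquad a_2=\frac{u-\psi^*}{w},\qquad a=a_1+a_2,\qquad D=\|a\|,\qquad \rho=\frac{\|a_1\|}{D}.$$

The function $a_2$ is orthogonal to all functions of $(V,T)$, so $a=(I-\Pi)(u/w)$. By lemma 1 in Appendix A, the asymptotic variance of $\hat\tau_{\mathrm W}$ is

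$$\sigma_{\mathrm W}^2(Z)=E[u^2]+\|(I-\Pi_Z)a\|^2 .$$

At the neutral completion, missingness therefore costs $D^2$. The semiparametric bound of Robins *et al.* (1994) is then $E[u^2]+(1-\rho^2)D^2$, so $\rho^2$ is the fraction of this cost that can be recovered.

To exclude superefficiency at a single law, we use local risks. For a function $h(Y,V,T)$ with mean 0 and all moments finite, let

$$\mathrm dP_{N,h}\propto\{1+\tanh(N^{-1/2}h)\}\,\mathrm dP,$$

and keep the conditional laws of $Z$ and $\delta$ fixed. The target becomes $\tau_{N,h}=\tau_0+N^{-1/2}E[uh]+o(N^{-1/2})$. An *estimator* is any sequence of measurable functions of file (1). Its risk is

$$R(\hat\tau,Z)=\sup_h\ \sup_{L>0}\ \limsup_{N\to\infty}E_{h,Z}\big[\min\{N(\hat\tau-\tau_{N,h})^2,L\}\big].$$

We define

$$\operatorname{gain}(\hat\tau)=\frac{\sigma_{\mathrm W}^2(Z_0)-R(\hat\tau,Z_0)}{D^2},\qquad \operatorname{harm}(\hat\tau)=\sup_Z\frac{R(\hat\tau,Z)-\sigma_{\mathrm W}^2(Z)}{D^2},$$

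where the supremum is over all completions.

Now let $\psi(V,T)$ be a working guess at $\psi^*$ that is smooth in the sense of Appendix A and has $D_\psi=\|(I-\Pi)(\psi/w)\|>0$. Put

$$e=(I-\Pi)(\psi/w)/D_\psi,\qquad \rho_\psi=\langle a,e\rangle/D.$$

Then $\rho_\psi=\rho$ when $\psi=\psi^*$. The quantities $D$, $D_\psi$ and $\rho_\psi$ are functions of moments of $P$. They are estimated consistently by inversely weighted averages, with $\hat T_i=\operatorname{logit}(\hat w_i)$ in place of $T_i$. For a function $f$, the estimator proposed is

$$\hat\tau_f=\hat\tau_{\mathrm W}-N^{-1/2}\hat D\,f(C_N),\qquad C_N=\frac{1}{N^{1/2}\hat D_\psi}\sum_{i=1}^N\frac{\delta_i-\hat w_i}{\hat w_i}\,\psi(V_i,\hat T_i). \tag{3}$$

The statistic $C_N$ measures the imbalance in $\psi$ that remains after weighting. A linear $f$ gives a regression adjustment. The soft threshold

$$f(c)=\rho_\psi\operatorname{sgn}(c)\,(|c|-\lambda)_+ \tag{4}$$

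corrects only the part of the imbalance that exceeds $\lambda$.

Write $E_v$ for expectation under $C\sim N(0,v)$, and let

$$\Delta(f;v,b)=E_v[f(C)^2-2b\,Cf(C)],$$

$$\mathcal A(\rho)=\big\{(v,b):0<v\leqslant1,\ (b-\rho)^2\leqslant(1-\rho^2)(1-v)/v\big\}.$$

*Proposition 1.* Assume conditions 1–3 in Appendix A. Let $f$ be continuous, with $f(0)=0$ and at most linear growth. Whether or not $\psi=\psi^*$,

$$\operatorname{gain}(\hat\tau_f)=-\Delta(f;1,\rho_\psi),\qquad \operatorname{harm}(\hat\tau_f)\leqslant\max\Big\{0,\ \sup_{\mathcal A(\rho_\psi)}\Delta(f;v,b)\Big\}.$$

Here $v$ is the limiting variance of $C_N$, and $b$ is the slope that an analyst who knew $Z$ would use. This slope can have the opposite sign to $\rho_\psi$, but only if $v<1-\rho_\psi^2$. A large imbalance is thus evidence that adjustment is safe, which explains rule (4).

## 3. Main results

The lower bounds use only scalar completions. Let $e_j=a_j/\|a_j\|$, and let $\xi$ be an independent standard normal variable. For $\alpha=(\alpha_1,\alpha_2)$ with $|\alpha|<1$, define

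$$Z_\alpha=\alpha_1e_1+\alpha_2e_2+\sigma\xi,\qquad \sigma^2=\frac{1-|\alpha|^2}{E[w(1-w)]}. \tag{5}$$

Then $\Pi Z_\alpha=0$ and $\|Z_\alpha\|=1$, and $\alpha=0$ gives the neutral completion. Let

$$\alpha^*=\big(\rho^{1/2},\ \{\rho(1-\rho)/(1+\rho)\}^{1/2}\big),$$

for which $|\alpha^*|^2=2\rho/(1+\rho)<1$.

*Theorem 1.* Under conditions 1–3, suppose that an estimator satisfies $R(\hat\tau,Z_{\alpha^*})\leqslant\sigma^2_{\mathrm W}(Z_{\alpha^*})$. Then $N^{1/2}(\hat\tau-\hat\tau_{\mathrm W})\to0$ in probability under $P$ with every completion $Z_\alpha$. In particular, every estimator with positive gain has positive harm.

One completion therefore defeats all adjustments at once. The theorem applies to the estimator of Chen *et al.* (2008) when it is computed from the file, and to every modification with the same inputs. It does not conflict with their comparison against the true probabilities.

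The next result quantifies the harm for conventional estimators. We call $\hat\tau$ *asymptotically linear* if, when the response model is fitted on $H$ alone, $\hat\tau-\tau_0$ is within $o_p(N^{-1/2})$ of the sample mean of a centred square integrable function of $(\delta,\delta Y,V,T)$.

*Theorem 2.* Under conditions 1–3:

(a) every asymptotically linear estimator with positive gain satisfies
$$\operatorname{harm}(\hat\tau)\geqslant\frac{1-\rho}{2\rho}\operatorname{gain}(\hat\tau);$$

(b) every estimator has gain at most $\rho^2$, and one that reaches this bound has
$$\operatorname{harm}(\hat\tau)\geqslant\tfrac12\rho\{(4-3\rho^2)^{1/2}-\rho\}.$$
Equality holds for estimator (3) with $\psi=\psi^*$ and $f(c)=\rho c$.

For example, at $\rho^2=\frac13$ an efficient estimator gains $\frac13$ and has harm at least $\frac13$. Our main result shows that the proportionality in part (a) can be beaten, and by exactly what power. Let

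$$\Gamma(\varepsilon)=\sup\{\operatorname{gain}(\hat\tau):\operatorname{harm}(\hat\tau)\leqslant\varepsilon\},$$

where the supremum is over all estimators, including those that are tailored to $P$.

*Theorem 3.* Under conditions 1–3,

$$\lim_{\varepsilon\downarrow0}\frac{\log\Gamma(\varepsilon)}{\log\varepsilon}=\chi(\rho)=\begin{cases}(2/\pi)\arccos\rho,&0<\rho^2<\frac12,\\[2pt] 1-\rho^2,&\frac12\leqslant\rho^2<1.\end{cases}$$

The exponent is attained by estimators (3) with $\psi=\psi^*$. When $\rho^2\geqslant\frac12$, $f$ can be taken to be a soft threshold (4).

We note three points.

(a) The exponent is the smaller of the two expressions and is always below 1. The optimal gain is therefore of larger order than the $O(\varepsilon)$ that is available to asymptotically linear estimators. At $\rho^2=0.8$ it is $\varepsilon^{1/5+o(1)}$.

(b) Soft thresholding achieves the exponent $1-\rho^2$ for every $\rho$. The better rule for $\rho^2<\frac12$ is built from a Bessel function of imaginary order. Its oscillations make it almost uncorrelated with $C_N$ at all the dangerous variances simultaneously.

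(c) The constructions depend only on $\rho_\psi$. A wrong working function with $\rho_\psi>0$ still gives harm at most $\varepsilon$ and gain at least $\varepsilon^{\chi(\rho_\psi)+o(1)}$.

## 4. Numerical study

The advantage of thresholding is not confined to very small $\varepsilon$. Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail probability. For rule (4) with $\psi=\psi^*$, and with $x=\lambda v^{-1/2}$,

$$\Delta(f;v,b)=2\rho^2v\{(1+x^2)\bar\Phi(x)-x\varphi(x)\}-4b\rho v\,\bar\Phi(x).$$

Table 1 gives rounded values from this formula and from equation (13) in Appendix A. They are asymptotic quantities and not simulation results. A threshold of 1 keeps nearly half of the efficient gain. Its harm is about one-thirtieth of that of the best linear rule with the same gain.

**Table 1.** Gain and harm at $\rho^2=0.8$

| Threshold $\lambda$ | Gain | Harm | Harm of the best linear rule with the same gain |
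|---|---|---|---|
| 0 | 0.800 | 0.166 | 0.166 |
| 0.5 | 0.652 | 0.019 | 0.072 |
| 1 | 0.387 | 0.001 | 0.030 |

## 5. Concluding remarks

Fitted weights contain an adjustment for covariates that the analyst cannot see, and a further adjustment can undo it. This is why a guarantee against the true weights does not extend to the fitted weights. The obstacle disappears if the provider of the weights supplies enough information to estimate $b$ consistently, since the linear rule with that slope has $\Delta=-b^2v\leqslant0$.

The results have three limitations. First, the harm is a worst case over completions, including those in which the withheld covariates predict the outcome very well. Knowledge that they are weak would change the answer. Second, the linear predictor must be continuously distributed, so weighting classes are not covered. Third, theorem 3 lets $N\to\infty$ before $\varepsilon\to0$ and identifies only the exponent. The oscillating rule establishes sharpness, and we do not recommend it for practice.

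## Appendix A

Suppose that $T$ has a density $p(t|Y,V)$ given $(Y,V)$, and that $\{t:p>0\}$ is open. We call $g(Y,V,t)$ *smooth* if it has three continuous $t$-derivatives on this set and there is a variable $B=B(Y,V,T)\geqslant1$, with all moments finite, such that on $|t-T|\leqslant1/B$ the density is positive and $g$ and these derivatives are bounded by $B$. Primes denote $t$-derivatives.

*Condition 1.* The density $p$ exists as above, and $\log p$, $\psi^*$, $1/w$ and the components of $H$ are smooth. The components of $H$ are linearly independent.

*Condition 2.* Near $\beta_0$, $U$ is continuously differentiable in $\beta$, and $U$ and $\partial U/\partial\beta$ are bounded by a variable with all moments finite. The matrix $E[\partial U/\partial\beta]$ is non-singular at $\beta_0$. The root $\hat\beta_{\mathrm W}$ is chosen to be consistent.

*Condition 3.* $D>0$ and $0<\rho<1$.

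For example, these conditions hold for least squares regression of $Y$ on $X$ when $(Y,V,T)$ is non-singular normal and $S$ is correlated with $Y$ given $X$.

For a centred $g$, write $\mathbb G_Ng=N^{-1/2}\sum_ig_i$. The maximum of $N$ copies of a variable with all moments finite is $o_p(N^{1/8})$. Hence, with probability tending to 1, all the shifts of $T_i$ below are smaller than $1/B_i$, and the Taylor remainders are controlled by powers of $B_i$ and the regressors. The letters $M$ and $\kappa$ denote positive constants that may change from line to line.

*Lemma 1.* Under $P$ with any completion, or with $Z$ absent, and for smooth $g$,

$$N^{-1/2}\sum_i(\delta_i-\hat w_i)\,g(Y_i,V_i,\hat T_i)=\mathbb G_N\{(\delta-w)(I-\Pi_Z)g\}+o_p(1),$$

$$N^{1/2}(\hat\tau_{\mathrm W}-\tau_0)=\mathbb G_N\{u+(\delta-w)(I-\Pi_Z)a\}+o_p(1).$$

*Proof.* With $K=(H^{\mathrm T},Z^{\mathrm T})^{\mathrm T}$, the logistic estimator has influence function $\langle K,K^{\mathrm T}\rangle^{-1}(\delta-w)K$. The $t$-derivative of $(\delta-w)g$ is $-w(1-w)g+(\delta-w)g'$, and the last term has conditional mean 0. Taylor expansion gives the first statement. Linearizing equation (2) in $\beta$ gives $N^{1/2}(\hat\tau_{\mathrm W}-\tau_0)=N^{-1/2}\sum_i\delta_iu_i/\hat w_i+o_p(1)$. The second statement follows on taking $g=u/w$. ∎

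We next set up the limit experiment. Fix $\alpha$ and write $Z=Z_\alpha$ and $k=\alpha_1e_1+\alpha_2e_2$. The density of $(T,Z)$ given $(Y,V)$ is $q=p\,\sigma^{-1}\varphi\{(z-k)/\sigma\}$. If $g$ is continuously differentiable in $t$ on $\{p>0\}$, and $g$ and $g'$ have all moments finite, then

$$E[g']=-E[g\,(\log q)']. \tag{6}$$

Indeed, on each component interval of $\{p>0\}$, $gq$ has an integrable derivative and hence has limits at the end points. These limits vanish because $B|g|q$ is integrable and $B$ is at least 1 and at least the reciprocal of the distance to a finite end point. The same argument applies with $p$ in place of $q$ when $g$ is free of $z$.

Let $\mathcal H$ be the span of

$$h_1=\psi^*+a_2,\qquad h_2=(1-w)e_2,\qquad h_3=(e_1p)'/p,\qquad h_4=(e_2p)'/p.$$

These functions have mean 0, the last two by equation (6). Let $O=(\delta,\delta Y,V,T)$ and $\bar g=E[g|O]$, and put $s=-Z(\log q)'$. Direct calculation gives

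$$\bar h_1=u+(\delta-w)a_2,\qquad \overline{(\delta-w)k}=\alpha_1(\delta-w)e_1+\alpha_2\bar h_2,\qquad \bar s=-\alpha_1\bar h_3-\alpha_2\bar h_4 .$$

Choose a basis $g_1,\ldots,g_l$ of $\{\bar h:h\in\mathcal H\}$ that is orthonormal in the ordinary $L^2$-sense. Append $g_{l+1}=(\delta-w)e_1$, which has variance 1 and is uncorrelated with the others. This basis does not depend on $\alpha$. Let $G_N=(\mathbb G_Ng_1,\ldots,\mathbb G_Ng_{l+1})^{\mathrm T}$.

Let $\eta_h$, $m_\alpha$, $n_\alpha$ and $d$ be the co-ordinate vectors of $\bar h$, $\overline{(\delta-w)k}$, $\bar s$ and $u+(\delta-w)a$ respectively. As $h$ ranges over $\mathcal H$, $\eta_h$ ranges over $\mathbb R^l\times\{0\}$. The matrix

$$\Sigma_\alpha=I-m_\alpha m_\alpha^{\mathrm T}+n_\alpha n_\alpha^{\mathrm T}$$

is positive definite, because $|m_\alpha|\leqslant|\alpha|<1$.

The *reference file* is the file that is obtained under $P$ by fitting the response model on $H$ alone. It is a function of the independent records $O_1,\ldots,O_N$.

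*Lemma 2.* Let $W_N$ be any statistic of the file. Suppose that, for the reference file and along a subsequence, $(W_N,G_N)$ converges in distribution to $(W,G)$ in $[-\infty,\infty]\times\mathbb R^{l+1}$. Let $h\in\mathcal H$ and $|\alpha|<1$. Under $P_{N,h}$ with completion $Z_\alpha$, $W_N$ converges in distribution along the same subsequence. Its limit is obtained by drawing $G\sim N(\eta_h,\Sigma_\alpha)$ and keeping the conditional law of $W$ given $G$ unchanged.

*Proof. Step 1: a change of variables.* Fix all the $(Y_i,V_i,\delta_i)$. Let $\Omega$ be the open set of $\mathbf t\in\mathbb R^N$ for which the logistic regression on $(1,V_i,t_i)$ has full rank, a finite maximizer and a positive coefficient $\tilde\theta$ of $t_i$. Let $\tilde w_i$ be its fitted values and $\mathbf r(\mathbf t)=(\delta_i-\tilde w_i)_{i\leqslant N}$.

For $\mathbf z\perp\mathbf r(\mathbf t)$, differentiating the score equations in the direction $\mathbf z$ gives

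$$J:=\Big|\mathbf z^{\mathrm T}\frac{\partial\mathbf r}{\partial\mathbf t}\mathbf z\Big|=\tilde\theta\,\min_x\sum_i\tilde w_i(1-\tilde w_i)\{z_i-(1,V_i^{\mathrm T},t_i)x\}^2 .$$

On the set where $\mathbf t\in\Omega$, $\mathbf z\perp\mathbf r(\mathbf t)$, $J>0$ and $\gamma\in\mathbb R$, consider the map

$$(\mathbf t,\mathbf z,\gamma)\longmapsto(\mathbf t-N^{-1/2}\gamma\mathbf z,\ \mathbf z). \tag{7}$$

At the image point, the full logistic regression has fitted values $\tilde w_i$. This is because their logits lie in the span of its regressors and they satisfy all its score equations. The file at the image point is therefore the reference file computed from $\mathbf t$. The map is injective, since $N^{-1/2}\gamma$ is the ratio of the last two fitted coefficients.

Map (7) transports the hypersurface $\mathbf r(\mathbf t)^{\mathrm T}\mathbf z=0$ along a volume preserving flow with velocity $(-N^{-1/2}\mathbf z,0)$. Its Jacobian is the flux through the hypersurface. Relative to $\mathrm d\mathbf t\,\mathrm d\mathbf z\,\mathrm d\gamma$, with $\mathrm d\mathbf z$ the Lebesgue measure on $\mathbf r(\mathbf t)^\perp$, this is $N^{-1/2}J/|\mathbf r|$.

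Now sample under $P$ and put $\mathbf r=\mathbf r(\mathbf T)$. Given the other variables, $\mathbf Z\sim N(\mathbf k,\sigma^2I)$. Its law given $\mathbf r^{\mathrm T}\mathbf Z=0$ is therefore that of

$$\mathbf Z^\circ=\mathbf Z-\mathbf r\,\mathbf r^{\mathrm T}\mathbf Z/|\mathbf r|^2 .$$

Let $p_N$ be the conditional density of $N^{-1/2}\mathbf r^{\mathrm T}\mathbf Z$ at 0, and let $J^\circ$ be $J$ at $(\mathbf T,\mathbf Z^\circ)$. Let $L_N(\gamma)$ be the complete-data density under $P_{N,h}$ at $(\mathbf T-N^{-1/2}\gamma\mathbf Z^\circ,\mathbf Z^\circ)$, divided by the density under $P$ at $(\mathbf T,\mathbf Z^\circ)$. For $F\geqslant0$, the change of variables gives

$$E_{h,Z}[F(W_N)]\geqslant\int E\big[F(W_N)\,1_\Omega\,p_N\,N^{-1}J^\circ L_N(\gamma)\big]\,\mathrm d\gamma, \tag{8}$$

where $W_N$ on the right-hand side is computed from the reference file. The inequality arises from discarding points outside the image of map (7) and points where the reference density vanishes.

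*Step 2: expansions.* We have $\Pr(\mathbf T\in\Omega)\to1$, $|\mathbf r|^2/N\to E[w(1-w)]$ and $\tilde\theta\to1$ in probability. Taylor expansion shows that $N^{-1/2}\sum_i(\tilde w_i-w_i)g_i=o_p(1)$ for $g=k$ and $g=Z$, because $\Pi g=0$. It follows that $Z_i^\circ-Z_i=r_i\,O_p(N^{-1/2})$, with a factor common to all $i$, and that $J^\circ/N\to\|Z\|^2=1$. With $\varsigma^2=1-|\alpha|^2$, it also follows that

$$p_N=\varsigma^{-1}\varphi\big[\mathbb G_N\{(\delta-w)k\}/\varsigma\big]+o_p(1).$$

Fix $\gamma$. Since $\mathbf r^{\mathrm T}\mathbf Z^\circ=0$,

$$N^{-1/2}\sum_i(\delta_i-w_i)Z_i^\circ=N^{-1/2}\sum_i(\tilde w_i-w_i)Z_i^\circ=o_p(1).$$

The Bernoulli factors therefore contribute $-\gamma^2/2+o_p(1)$ to $\log L_N(\gamma)$. The remaining factors contribute

$$\gamma N^{-1/2}\sum_is_i^\circ+\mathbb G_Nh+\tfrac12\gamma^2E[Z^2(\log q)'']-\gamma E[Zh']-\tfrac12E[h^2]+o_p(1),$$

where $s_i^\circ$ is $s$ evaluated at $Z_i^\circ$. By equation (6), $E[s]=0$, $E[Z^2(\log q)'']=-E[s^2]$ and $E[Zh']=E[sh]$. Moreover, $s$ is quadratic in $z$ and free of $\delta$, so

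$$N^{-1/2}\sum_i(s_i^\circ-s_i)=O_p(1)\,N^{-1}\sum_ir_i\,\frac{\partial s_i}{\partial z}+o_p(1)=o_p(1).$$

Altogether,

$$\log L_N(\gamma)=-\tfrac12\gamma^2+\mathbb G_N(\gamma s+h)-\tfrac12E[(\gamma s+h)^2]+o_p(1).$$

*Step 3: passage to the limit.* For $g=(\delta-w)k$, $s$ and $h$, the sum $\mathbb G_N\bar g$ is linear in $G_N$. By the Lindeberg theorem, conditionally on $O_1,\ldots,O_N$, the sums $\mathbb G_N(g-\bar g)$ converge to a fixed normal law. They are thus asymptotically independent of $(W_N,G_N)$. The limits $\mathbb Gg$ are jointly normal with $G$, and are independent of $W$ given $G$.

For continuous $F$ with $0\leqslant F\leqslant1$, inequality (8) and Fatou's lemma give $\liminf E_{h,Z}[F(W_N)]\geqslant E[F(W)\Lambda]$, where

$$\Lambda=\frac1\varsigma\exp\Big(-\frac{[\mathbb G\{(\delta-w)k\}]^2}{2\varsigma^2}\Big)\int\varphi(\gamma)\exp\big\{\mathbb G(\gamma s+h)-\tfrac12E[(\gamma s+h)^2]\big\}\,\mathrm d\gamma .$$

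The variable $\mathbb G\{(\delta-w)k\}$ has variance $1-\varsigma^2$ and is independent of $(\mathbb Gs,\mathbb Gh)$. Hence $E[\Lambda]=1$. Applying the inequality to both $F$ and $1-F$ shows that $E_{h,Z}[F(W_N)]\to E[F(W)\Lambda]$.

Weighting by $\Lambda$ leaves the law of $W$ given $G$ unchanged. The first factor of $\Lambda$ changes the covariance of $G$ to $I-m_\alpha m_\alpha^{\mathrm T}$. The second shifts $G$ by $\eta_h+\gamma n_\alpha$, with $\gamma$ an independent standard normal variable. The resulting law of $G$ is $N(\eta_h,\Sigma_\alpha)$. ∎

Write $G=(G_*^{\mathrm T},C)^{\mathrm T}$, with $C$ scalar. We have

$$d^{\mathrm T}\eta_h=E[uh],\qquad d^{\mathrm T}m_\alpha=\langle a,k\rangle=D\{\alpha_1\rho+\alpha_2(1-\rho^2)^{1/2}\},\qquad d^{\mathrm T}n_\alpha=E[us]=0.$$

The last equality follows from equation (6), since $u$ is free of $t$. Under $\Sigma_\alpha$, therefore, $\operatorname{var}(d^{\mathrm T}G)=\sigma^2_{\mathrm W}(Z_\alpha)$, $\operatorname{var}(C)=v$ and $\operatorname{cov}(d^{\mathrm T}G,C)=Dbv$, where

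$$v=1-\alpha_1^2,\qquad b=\rho-(1-\rho^2)^{1/2}\alpha_1\alpha_2/v. \tag{9}$$

For each $v\in(0,1)$, these values of $b$ fill the interior of the section of $\mathcal A(\rho)$ at $v$. The choice $\alpha=0$ gives $(v,b)=(1,\rho)$.

For an estimator $\hat\tau$, put $W_N=N^{1/2}(\hat\tau-\tau_0)$. Every subsequence has a further subsequence as in lemma 2. Writing $E_{\eta,\alpha}$ for expectation in the limit experiment, we obtain

$$R(\hat\tau,Z_\alpha)\geqslant E_{\eta,\alpha}[(W-d^{\mathrm T}\eta)^2]\qquad\text{for all }\eta\in\mathbb R^l\times\{0\},\ |\alpha|<1. \tag{10}$$

*Lemma 3.* If $R(\hat\tau,Z_0)<\infty$, there is an $f\in L^2(\varphi)$ such that

$$\operatorname{gain}(\hat\tau)\leqslant-\Delta(f;1,\rho),\qquad \operatorname{harm}(\hat\tau)\geqslant\sup_{\mathcal A(\rho)}\Delta(f;v,b). \tag{11}$$

If $\hat\tau$ is asymptotically linear, $f$ can be taken to be a multiple of $c$.

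*Proof.* We use the averaging argument of Hunt and Stein. Inequality (10) at $\eta=0$ and $\alpha=0$ shows that $W$ is square integrable. Put $j(G)=d^{\mathrm T}G-E[W|G]$. By Jensen's inequality,

$$R(\hat\tau,Z_\alpha)\geqslant E_{0,\alpha}[\{d^{\mathrm T}G-j(G+\eta)\}^2].$$

Let $Df_L(c)$ be the average of $j(\cdot,c)$ over $[-L,L]^l$. Average the last inequality over $\eta\in[-L-L_0,L+L_0]^l\times\{0\}$. On the event $|G_*|_\infty\leqslant L_0$, the translates of $G_*$ cover $[-L,L]^l$. A second use of Jensen's inequality gives

$$R(\hat\tau,Z_\alpha)\geqslant\Big(\frac{L}{L+L_0}\Big)^{l}E_{0,\alpha}\big[\{d^{\mathrm T}G-Df_L(C)\}^2;\ |G_*|_\infty\leqslant L_0\big]. \tag{12}$$

At $\alpha=0$, $C$ is independent of $G_*$, so $\{f_L:L\geqslant1\}$ is bounded in $L^2(\varphi)$. Let $f$ be a weak limit along a sequence $L\to\infty$. The expectation in inequality (12) is a convex functional of $f_L$, and is lower semicontinuous in norm by Fatou's lemma. It is therefore weakly lower semicontinuous. Letting $L\to\infty$ and then $L_0\to\infty$ gives, for every $\alpha$,

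$$R(\hat\tau,Z_\alpha)\geqslant E_{0,\alpha}[\{d^{\mathrm T}G-Df(C)\}^2]=\sigma^2_{\mathrm W}(Z_\alpha)+D^2\Delta(f;v,b).$$

Expression (11) follows from equation (9) and continuity in $b$. For an asymptotically linear estimator, $(W,G)$ is centred normal. Then $j$ is linear, and all the $f_L$ are the same multiple of $c$. ∎

### A.1. Proof of proposition 1

By lemma 1, $C_N=\mathbb G_N\{(\delta-w)(I-\Pi_Z)e\}+o_p(1)$. By Le Cam's third lemma (van der Vaart, 1998, chapter 6), the pair $\{N^{1/2}(\hat\tau_{\mathrm W}-\tau_{N,h}),C_N\}$ has a centred normal limit that is free of $h$. Its variances are $\sigma^2_{\mathrm W}(Z)$ and $v=\|(I-\Pi_Z)e\|^2$, and its covariance is $\langle a,(I-\Pi_Z)e\rangle$.

If $v=0$, then $f(C_N)\to0$ in probability and the risk is $\sigma^2_{\mathrm W}(Z)$. Otherwise write the covariance as $Dbv$, so that

$$R(\hat\tau_f,Z)=\sigma^2_{\mathrm W}(Z)+D^2\Delta(f;v,b).$$

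The components of $a/D$ and $(I-\Pi_Z)e$ along $e$ are $\rho_\psi$ and $v$. Their components orthogonal to $e$ have squared norms $1-\rho_\psi^2$ and $v(1-v)$. The Cauchy–Schwarz inequality gives $(v,b)\in\mathcal A(\rho_\psi)$. At $Z_0$, $(v,b)=(1,\rho_\psi)$. ∎

### A.2. Proof of theorem 1

At $\alpha^*$, equation (9) gives $b=0$. Hence, for every real $x$, the vector $\eta_x=x\,\Sigma_{\alpha^*}d/\sigma^2_{\mathrm W}(Z_{\alpha^*})$ has last co-ordinate 0 and satisfies $d^{\mathrm T}\eta_x=x$. In the family $N(\eta_x,\Sigma_{\alpha^*})$, the statistic $d^{\mathrm T}G\sim N\{x,\sigma^2_{\mathrm W}(Z_{\alpha^*})\}$ is sufficient.

By inequality (10), $W$ is a randomized estimator of $x$ whose risk is nowhere larger than that of $d^{\mathrm T}G$. If $W\ne d^{\mathrm T}G$ with positive probability, their average has strictly smaller risk for every $x$, and so does its conditional expectation given $d^{\mathrm T}G$. This contradicts the admissibility of a scalar normal observation for its mean under squared error loss (Lehmann and Casella, 1998, section 5.2). Thus $W=d^{\mathrm T}G$ almost surely.

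All the normal laws of $G$ are equivalent, so the same equality holds in the reference limit. For the reference file, lemma 1 gives $N^{1/2}(\hat\tau_{\mathrm W}-\tau_0)=d^{\mathrm T}G_N+o_p(1)$. As the subsequence was arbitrary, $N^{1/2}(\hat\tau-\hat\tau_{\mathrm W})\to0$ in probability for that file. Lemma 2, applied to this difference, transfers the conclusion to every $Z_\alpha$. At $\alpha=0$ it implies that the gain is not positive. ∎

### A.3. Proof of theorem 2

Let $f(c)=\gamma c$ and $g=-\Delta(f;1,\rho)=2\rho\gamma-\gamma^2$. Maximizing first over $b$ and then over $v$ gives

$$\sup_{\mathcal A(\rho)}\Delta=\sup_{0<v\leqslant1}\big[-gv+2|\gamma|\{(1-\rho^2)v(1-v)\}^{1/2}\big]=\tfrac12\big[\{g^2+4\gamma^2(1-\rho^2)\}^{1/2}-g\big]. \tag{13}$$

If $g>0$, then $\gamma\geqslant g/(2\rho)$, so expression (13) is at least $g(1-\rho)/(2\rho)$. Lemma 3 proves part (a).

For general $f$, $-\Delta(f;1,\rho)=\rho^2-E_1[\{f(C)-\rho C\}^2]$. By lemma 3 the gain is at most $\rho^2$, and equality forces $f(c)=\rho c$ almost everywhere. Equation (13) with $\gamma=\rho$ gives the bound in part (b), and proposition 1 shows that it is attained. ∎

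### A.4. Proof of theorem 3

Put $v_0=1-\rho^2$, $Q_1(v)=E_v[Cf(C)]$ and $Q_2(v)=E_v[f(C)^2]$, so that $\Delta=Q_2-2bQ_1$. The section of $\mathcal A(\rho)$ at $v$ has end points

$$b_\pm(v)=\rho\pm\{v_0(1-v)/v\}^{1/2}.$$

The function $b_-$ is strictly increasing and vanishes at $v_0$. Its derivative is at least $v_0^{1/2}/2$, so

$$b_-(v)\geqslant\kappa(v-v_0)\qquad\text{for }v\geqslant v_0. \tag{14}$$

Also $|b|\leqslant2v^{-1/2}$ on $\mathcal A(\rho)$.

Steps 1 and 2 bound $\Gamma$ from above. By lemma 3, it suffices to bound $g=-\Delta(f;1,\rho)$ for $f$ with $\sup\Delta\leqslant\varepsilon$. Taking $(v,b)=(v_0,0)$ shows that such an $f$ has $Q_2(v_0)\leqslant\varepsilon$. Steps 3 and 4 construct functions $f$, which proposition 1 turns into estimators.

*Step 1: upper bound for $\rho^2\geqslant\frac12$.* Let $\varphi_v$ be the $N(0,v)$ density, and let $\lambda\geqslant1$. For $|c|>\lambda$, use $2\rho cf-f^2\leqslant c^2$. For $|c|\leqslant\lambda$, use the Cauchy–Schwarz inequality. As $v_0\leqslant\frac12$,

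$$g\leqslant E_1[C^2;|C|>\lambda]+2\Big(\varepsilon\int_{-\lambda}^{\lambda}c^2\frac{\varphi_1^2}{\varphi_{v_0}}\,\mathrm dc\Big)^{1/2}\leqslant M\lambda^{3/2}e^{-\lambda^2/2}\big\{1+\varepsilon^{1/2}e^{\lambda^2/(4v_0)}\big\}.$$

The choice $\lambda^2=2v_0\log(1/\varepsilon)$ gives $g\leqslant\varepsilon^{v_0+o(1)}$.

*Step 2: upper bound for $\rho^2<\frac12$.* For $\operatorname{Re}\zeta>0$, define

$$F(\zeta)=\int c\,f(c)\exp\{-(1+\zeta)c^2/(4v_0)\}\,\mathrm dc .$$

By the Cauchy–Schwarz inequality, $F$ is analytic and $|F(\zeta)|\leqslant M\varepsilon^{1/2}(\operatorname{Re}\zeta)^{-3/4}$. Moreover,

$$F(2v_0/v-1)=(2\pi v)^{1/2}Q_1(v).$$

Fix $0<\gamma<1-2\rho^2$, and let the constants depend on $\gamma$. A real $\zeta\geqslant1+\gamma$ corresponds to $v\leqslant2v_0/(2+\gamma)<v_0$. For these $v$, both $b=\kappa$ and $b=-\kappa$ are allowed, so $2\kappa|Q_1(v)|\leqslant\varepsilon$. Hence $|F|\leqslant M\varepsilon$ on $[1+\gamma,\infty)$.

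The function $z\mapsto F(\gamma+\sin z)$ is therefore bounded by $M\varepsilon^{1/2}$ on the strip $0\leqslant\operatorname{Re}z\leqslant\pi/2$, and by $M\varepsilon$ on its right-hand edge. By the three-lines theorem, it is bounded by $M\varepsilon^{1/2+z/\pi}$ at real $z$ in the strip. Consequently,

$$g\leqslant2\rho\,Q_1(1)\leqslant M|F(1-2\rho^2)|\leqslant M\varepsilon^{1/2+\pi^{-1}\arcsin(1-2\rho^2-\gamma)} .$$

As $\gamma\downarrow0$, the exponent tends to $\frac12+\pi^{-1}\arcsin(1-2\rho^2)=(2/\pi)\arccos\rho$.

*Step 3: soft thresholding.* Let $f$ be rule (4) with $\rho_\psi=\rho$ and $\lambda\geqslant2$. Put $p_v=\Pr_v(|C|>\lambda)$, which is at most $\exp\{-\lambda^2/(2v)\}$. Integration by parts gives $Q_1(v)=\rho vp_v$. Given $|C|>\lambda$, the overshoot is stochastically smaller than an exponential variable with mean $v/\lambda$, so $Q_2(v)\leqslant2\rho^2v^2p_v/\lambda^2$. Thus

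$$\Delta(f;v,b)\leqslant2\rho vp_v(\rho v\lambda^{-2}-b).$$

By inequality (14), the right-hand side can be positive only if $v\leqslant v_0+M\lambda^{-2}$. It follows that

$$\sup\Delta\leqslant M\exp\{-\lambda^2/(2v_0)\},\qquad g\geqslant2\rho^2(1-\lambda^{-2})p_1=\exp\{-\lambda^2/2+o(\lambda^2)\}.$$

Choosing $\lambda$ to make the first bound equal to $\varepsilon$ gives $\Gamma(\varepsilon)\geqslant\varepsilon^{v_0+o(1)}$.

*Step 4: an oscillating rule.* For large $\nu$, let

$$f(c)=\nu^{-6}\operatorname{sgn}(c)\,e^{y}K_{\mathrm i\nu}(y),\qquad y=\frac{c^2}{4v_0},\qquad K_{\mathrm i\nu}(y)=\int_0^\infty e^{-y\cosh t}\cos(\nu t)\,\mathrm dt,$$

with $f(0)=0$. The second mean value theorem gives $|K_{\mathrm i\nu}(y)|\leqslant e^{-y}/\nu$, so $f$ is bounded. The constants below do not depend on $\nu$ or $v$.

By Fubini's theorem, with $\zeta=2v_0/v-1>-1$,

$$Q_1(v)=\frac{4v_0\nu^{-6}}{(2\pi v)^{1/2}}\,I(\zeta),\qquad I(\zeta)=\int_0^\infty\frac{\cos(\nu t)}{\cosh t+\zeta}\,\mathrm dt .$$

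This integral is known (Gradshteyn and Ryzhik, 2007, formula 3.983.1):

$$I(\cos\vartheta)=\frac{\pi\sinh(\nu\vartheta)}{\sinh(\pi\nu)\sin\vartheta}\quad(0<\vartheta<\pi),\qquad I(\cosh x)=\frac{\pi\sin(\nu x)}{\sinh(\pi\nu)\sinh x}\quad(x>0). \tag{15}$$

To bound $Q_2$, integrate by parts to obtain

$$K_{\mathrm i\nu}(y)=\frac{y}{2\mathrm i\nu}\int_{-\infty}^\infty\sinh t\;e^{-y\cosh t+\mathrm i\nu t}\,\mathrm dt .$$

Move the contour to $\operatorname{Im}t=\omega\in[0,\pi/2)$ and use $|\sinh(t+\mathrm i\omega)|\leqslant\cosh t$. For $x>0$,

$$x\int_0^\infty\cosh t\,e^{-x\cosh t}\,\mathrm dt=\int_0^\infty e^{-(x^2+z^2)^{1/2}}\,\mathrm dz\leqslant(1+x)e^{-x}.$$

Taking $x=y\cos\omega$ gives

$$|K_{\mathrm i\nu}(y)|\leqslant\frac{1+y}{\nu\cos\omega}\exp(-\nu\omega-y\cos\omega). \tag{16}$$

Put

$$\mu=\min(1,v_0/v)\in[v_0,1],\qquad \vartheta=\arccos(2\mu-1),\qquad \omega_0=\arccos(1-\mu),$$

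and take $\omega=\omega_0-1/\nu$. Then $\cos\omega\geqslant1-\mu+\kappa/\nu$. Also $2\omega_0\geqslant\pi-\vartheta$, because

$$\cos(2\omega_0)=1-4\mu+2\mu^2\leqslant1-2\mu=\cos(\pi-\vartheta).$$

Write $C=v^{1/2}\xi$ with $\xi$ standard normal, so that $y\leqslant\xi^2/(4\mu)$. Inequality (16) yields

$$Q_2(v)\leqslant M\nu^{-12}e^{-2\nu\omega_0}E\big[(1+\xi^2)^2e^{(1-\kappa/\nu)\xi^2/2}\big]\leqslant M\nu^{-9}e^{-\nu(\pi-\vartheta)}, \tag{17}$$

since the expectation is $O(\nu^{5/2})$. There are now three cases.

(i) Suppose that $v\leqslant v_0$, so that $\vartheta=0$ and $\zeta=\cosh x$ for some $x\geqslant0$. By expression (15), extended to $x=0$ by continuity,

$$|bQ_1(v)|\leqslant M\nu^{-6}(1+\zeta)|I(\zeta)|\leqslant M\nu^{-6}\frac{|\sin(\nu x)|\coth(x/2)}{\sinh(\pi\nu)}\leqslant M\nu^{-5}e^{-\pi\nu}.$$

Together with inequality (17), this gives $\Delta\leqslant M\nu^{-5}e^{-\pi\nu}$.

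(ii) Suppose that $v>v_0$ and $\vartheta\leqslant1/\nu$. Here $\zeta=\cos\vartheta$, and both $b$ and $Q_1(v)$ are positive. Hence $\Delta\leqslant Q_2(v)\leqslant M\nu^{-9}e^{-\pi\nu}$.

(iii) Suppose that $v>v_0$ and $\vartheta>1/\nu$. By inequality (14), $b\geqslant\kappa v\sin^2(\vartheta/2)\geqslant\kappa\nu^{-2}$. By expression (15), $bQ_1(v)\geqslant\kappa\nu^{-8}e^{-\nu(\pi-\vartheta)}$, which exceeds bound (17) for large $\nu$. Hence $\Delta\leqslant-bQ_1(v)<0$.

The point $v=1$ falls under case (iii), with $\pi-\vartheta=2\arccos\rho$. For all large $\nu$, therefore,

$$\sup\Delta\leqslant\tfrac12e^{-\pi\nu},\qquad g\geqslant\kappa\nu^{-8}e^{-2\nu\arccos\rho}. \tag{18}$$

It remains to make the rule continuous at 0. For $0<\gamma\leqslant1$, the function $f_\gamma(c)=|c|^\gamma f(c)$ satisfies the conditions of proposition 1. We have

$$|f_\gamma(C)-v^{\gamma/2}f(C)|\leqslant\sup|f|\;\big||\xi|^\gamma-1\big|,$$

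which tends to 0 in mean square as $\gamma\downarrow0$, uniformly in $v$. Since $b^2v\leqslant4$, it follows that, uniformly on $\mathcal A(\rho)$,

$$\Delta(f_\gamma;v,b)=\Delta(v^{\gamma/2}f;v,b)+o(1)\leqslant v^{\gamma/2}\Delta(f;v,b)+o(1).$$

For each $\nu$, a sufficiently small $\gamma$ thus gives an estimator with harm at most $e^{-\pi\nu}$ and at least half the gain in expression (18). Taking $\nu=\pi^{-1}\log(1/\varepsilon)$ gives

$$\Gamma(\varepsilon)\geqslant\varepsilon^{(2/\pi)\arccos\rho+o(1)}.$$

Steps 1 and 3 prove the theorem for $\rho^2\geqslant\frac12$, and steps 2 and 4 prove it for $\rho^2<\frac12$. ∎

## References

Armstrong, T. B., Kline, P. and Sun, L. (2023) Adapting to misspecification. *Preprint arXiv:2305.14265*.

Bickel, P. J. (1984) Parametric robustness: small biases can be worthwhile. *Ann. Statist.*, **12**, 864–879.

Blocker, A. W. and Meng, X.-L. (2013) The potential and perils of preprocessing: building new foundations. *Bernoulli*, **19**, 1176–1211.

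Cao, W., Tsiatis, A. A. and Davidian, M. (2009) Improving efficiency and robustness of the doubly robust estimator for a population mean with incomplete data. *Biometrika*, **96**, 723–734.

Chen, S. X., Leung, D. H. Y. and Qin, J. (2008) Improving semiparametric estimation by using surrogate data. *J. R. Statist. Soc.* B, **70**, 803–823.

Efron, B. and Morris, C. (1971) Limiting the risk of Bayes and empirical Bayes estimators, part I: the Bayes case. *J. Am. Statist. Ass.*, **66**, 807–815.

Gradshteyn, I. S. and Ryzhik, I. M. (2007) *Table of Integrals, Series, and Products*, 7th edn. Amsterdam: Academic Press.

Henmi, M. and Eguchi, S. (2004) A paradox concerning nuisance parameters and projected estimating functions. *Biometrika*, **91**, 929–941.

Hodges, J. L. and Lehmann, E. L. (1952) The use of previous experience in reaching statistical decisions. *Ann. Math. Statist.*, **23**, 396–407.

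Ji, W., Lei, L. and Zrnic, T. (2025) Predictions as surrogates: revisiting surrogate outcomes in the age of AI. *Preprint arXiv:2501.09731*.

Kott, P. S. and Liao, D. (2015) One step or two? Calibration weighting from a complete list frame with nonresponse. *Surv. Methodol.*, **41**, 165–181.

Lee, K., Zou, Y. and Kosorok, M. R. (2026) What a data release must preserve for off-policy evaluation. *Preprint arXiv:2610.15283*.

Lehmann, E. L. and Casella, G. (1998) *Theory of Point Estimation*, 2nd edn. New York: Springer.

Mani, P., Xu, P., Lipton, Z. C. and Oberst, M. (2025) No free lunch: non-asymptotic analysis of prediction-powered inference. *Preprint arXiv:2505.20178*.

Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017) Sample complexity of population recovery. *Proc. Mach. Learn. Res.*, **65**, 1589–1618.

Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994) Estimation of regression coefficients when some regressors are not always observed. *J. Am. Statist. Ass.*, **89**, 846–866.

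Rotnitzky, A., Lei, Q., Sued, M. and Robins, J. M. (2012) Improved double-robust estimation in missing data and causal inference models. *Biometrika*, **99**, 439–456.

Skovgaard, I. M. (1990) On the density of minimum contrast estimators. *Ann. Statist.*, **18**, 779–789.

Tan, Z. (2006) A distributional approach for causal inference using propensity scores. *J. Am. Statist. Ass.*, **101**, 1619–1637.

Tan, Z. (2010) Bounded, efficient and doubly robust estimation with inverse weighting. *Biometrika*, **97**, 661–682.

van der Vaart, A. W. (1998) *Asymptotic Statistics*. Cambridge: Cambridge University Press.
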